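# When Can the Reset Penalty Be Removed? A Dichotomy for Average-Reward Translations of Absolute Liveness Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazemi et al. (2026) translate absolute liveness ω-regular specifications into average-reward objectives for finite communicating Markov decision processes (MDPs). Their reward machine reads only labels and keeps the product communicating, and its optimal positional strategies maximize the probability of satisfaction. However, it charges a reset penalty whose required magnitude depends on the unknown MDP.

We determine exactly when a finite label-reading machine with these properties can be made independent of the MDP. This is possible if and only if the specification has no *Rabin triple*, a pattern of three finite words. The condition is decidable in polynomial time from a deterministic parity automaton. When there is no triple, we construct one machine, of size polynomial in that automaton, that is correct on every communicating MDP. For fairness specifications, this case is exactly the class recognized by deterministic Streett automata with one pair.

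When there is a triple, as for $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$, we prove an exponential lower bound. It holds for label-reading machines of any size, with nondeterminism, randomization and silent moves, even if products need only be weakly communicating. Correctness on communicating MDPs with $N$ states and nonzero probabilities at least $p\le 1/2$ forces a condition number $p^{-\Omega(N)}$. The construction of Kazemi et al. matches this bound up to the constant in the exponent.

## 1 Introduction

In a continuing task, a reinforcement learning (RL) agent acts forever in an environment that is never restarted. Requirements for such tasks are naturally ω-regular, while the learning algorithms designed for them maximize average reward. Algorithms such as Differential Q-learning (Wan et al. 2021) also rely on a communication assumption. A translation from specifications to rewards should therefore preserve both optimality and communication.

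Kazemi et al. (2022, 2026) give such a translation for *absolute liveness* specifications, which remain satisfied when a finite prefix is added. They reward the accepting transitions of a Büchi automaton and let the agent reset the automaton for a reward $c<0$. Resets preserve communication, and a large enough penalty stops the agent from resetting forever.

### 1.1 Why Does the Penalty Matter?

Their correctness proof requires $|c|$ to exceed the reciprocal of the smallest positive frequency with which a positional strategy can reset. The learner does not know this frequency. If the penalty is too small, even an exactly optimal strategy may violate the specification. We ask whether a different machine, still reading only labels, can avoid this dependence.

### 1.2 Two Examples

Consider $\mathsf{GF}\,a\vee\mathsf{FG}\,b$. A winning strategy may see $a$ very rarely, while a losing one may see $b$ almost always. It seems that any reward must trade these frequencies against each other.

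Nevertheless, two machine states suffice. The first pays 1 for $b$ and 0 otherwise, and it passes to the second on reading $a$. The second pays 3 for $a$ and 2 otherwise. Resets pay 0. If $a$ occurs in a communicating MDP, the optimal average exceeds 2, so optimal positional strategies see $a$ infinitely often. If $a$ does not occur, they satisfy $\mathsf{FG}\,b$ whenever that is possible. In effect, the machine pays the agent to reveal which disjunct should be rewarded.

For the dual pattern $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$, we show that every finite label-reading machine fails on some communicating MDP.

### 1.3 Contributions

Our results concern absolute liveness ω-regular specifications and finite label-reading machines. We call a machine *uniform* if, on every communicating MDP, its product is weakly communicating and all optimal positional strategies maximize the probability of satisfaction.

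1. **Classification.** A uniform machine exists exactly when the specification has no Rabin triple. This is decidable in polynomial time from a deterministic parity automaton (Theorem 6.1).
2. **Construction.** Without a triple, an automaton with $k$ states and $d$ priorities yields a uniform machine with $O(k^6d^2)$ states, rewards in $\{0,\dots,4k+3\}$ and communicating products (Theorem 4.5).
3. **Lower bound.** With a triple, correctness on all $N$-state communicating MDPs with nonzero probabilities at least $p\le1/2$ forces a condition number $p^{-\Omega(N)}$ (Theorem 5.3). A non-randomized machine with integer rewards then needs exponentially many states or exponentially large rewards (Corollary 5.4). The order of the exponent is optimal (Proposition 5.5).
4. **Fairness.** A fairness specification has a uniform machine exactly when a deterministic one-pair Streett automaton recognizes it (Corollary 6.2).

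### 1.4 Organization

Section 2 states the problem, and Section 3 introduces Rabin triples. Section 4 gives the construction and Section 5 the lower bound. Section 6 combines them. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 The Environment: Markov Decision Processes

An MDP $\mathcal M$ has finitely many states and actions, an initial state $s_0$, and a labeling $\lambda$ of its states by letters of a finite alphabet $\Sigma$. Each state has at least one enabled action.

The MDP is *communicating* if every state can be reached from every other with positive probability. It is *weakly communicating* if it has a closed communicating set of states, its *core*, and all other states are transient under every strategy.

A strategy is *positional* if it picks one action at each state. When actions carry rewards, the *gain* of a strategy is the limit inferior of its expected average reward. A strategy is *optimal* if it maximizes gain from every state. We use three standard facts (Puterman 1994, Chapters 8–9; Baier and Katoen 2008, Chapter 10).

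**(F1)** In a weakly communicating MDP with core $V$, the optimal gain is a constant $g$, and some $h:V\to\mathbb R$ satisfies
$$g+h(v)=\max_\alpha\big\{r(v,\alpha)+\mathbb E[h(v')\mid v,\alpha]\big\}\qquad(v\in V).$$
A positional strategy attaining these maxima is optimal. Every recurrent class of an optimal positional strategy has gain $g$.

**(F2)** In such an MDP, let $E$ be a recurrent class of a positional strategy. Then $E\subseteq V$, and some positional strategy agrees with the given one on $E$ and enters $E$ almost surely from every state.

**(F3)** A finite Markov chain almost surely enters a recurrent class and takes all its transitions infinitely often. In an MDP, under any strategy, the transitions taken infinitely often almost surely form an *end-component*, that is, a closed, strongly connected sub-MDP.

### 2.2 Reward Machines

**Definition 2.1 (Reward Machine and Product).** A *reward machine* $\mathcal R$ has a finite state set $U$ and an initial state $u_0$. For each $u\in U$ and $a\in\Sigma\cup\{\epsilon\}$ it has a finite set of *moves*. A move consists of a distribution on $U$ and a real reward. For every state and letter, there is a move on that letter or on $\epsilon$.

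The product $\mathcal M\times\mathcal R$ consists of the pairs $(s,u)$ reachable from $(s_0,u_0)$ by two kinds of actions.

- An *ordinary action* combines an action of $\mathcal M$ at $s$ with a move at $u$ on $\lambda(s)$. The two successors are drawn independently.
- A *silent action* is a move on $\epsilon$ and leaves $s$ unchanged.

Each action takes one step and pays the reward of its move. The *trace* of a run is the word read by its ordinary actions. A finite trace violates every specification.

### 2.3 Omega-Regular Specifications

A nonempty language $L\subseteq\Sigma^\omega$ is an *absolute liveness* specification if $\Sigma^*L\subseteq L$. It is a *fairness* specification if it is also closed under taking suffixes (Sistla 1994). In formulas, $\mathsf F$ means "eventually" and $\mathsf G$ means "always".

Throughout, $L$ is an absolute liveness specification recognized by a complete deterministic parity automaton $\mathcal A$. The automaton has $k$ states, all reachable from its initial state $q_0$, and $d$ priorities on its transitions. A run is accepting if the largest priority seen infinitely often is even.

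We write $q\cdot w$ for the state reached from $q$ on $w$, and $L_q$ for the language accepted from $q$. We put $L_w=L_{q_0\cdot w}$ and write $q\equiv q'$ if $L_q=L_{q'}$. Absolute liveness gives
$$L_w\subseteq L_{uw}\qquad\text{for all }u,w\in\Sigma^*.\tag{1}$$

### 2.4 Problem Statement

**Definition 2.2 (Uniform Machine).** A machine $\mathcal R$ *solves* $L$ on $\mathcal M$ if

1. $\mathcal M\times\mathcal R$ is weakly communicating, and
2. every optimal positional strategy of $\mathcal M\times\mathcal R$ satisfies $L$ with the largest probability achievable in $\mathcal M$.

It is *uniform* for $L$ if it solves $L$ on every communicating MDP.

**Problem 1.** Which absolute liveness specifications have a uniform machine? For the others, how strongly must the machine depend on the MDP?

## 3 Specifications Suitable for Uniform Translation

Let $x,y,z$ be nonempty words. For $\xi\in\{X,Y,Z\}^\omega$, let $[\xi]$ be the word obtained by substituting $x,y,z$ for $X,Y,Z$.

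**Definition 3.1 (Rabin Triple).** The words $(x,y,z)$ form a *Rabin triple* for $L$ if, for every $\xi$,
$$z[\xi]\in L\iff \xi\text{ has finitely many }Z\text{ and infinitely many }Y.$$

For example, the letters $x=\{a\}$, $y=\{a,b\}$ and $z=\emptyset$ form a Rabin triple for $\mathsf{FG}\,a\wedge\mathsf{GF}\,b$.

We now describe the corresponding pattern in $\mathcal A$. A *loop* at $q$ is a nonempty word $w$ with $q\cdot w=q$, identified with its run. Its priority is the largest priority on that run. It is *accepting* if this priority is even and *rejecting* otherwise.

**Definition 3.2 (Obstruction).** A loop $z$ at $q$ is *anchored* if $L_z=L_q$. An *obstruction* consists of loops $x,y,z$ at one state such that their priorities are increasing and are odd, even and odd, respectively, and $z$ is anchored.

**Lemma 3.3 (Anchoring).**

(a) Every obstruction is a Rabin triple.

(b) A loop $z=twt'$ at $q$ is anchored if $q\cdot tw\equiv q_0\cdot w$.

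*Proof.* (a) Let $q$ be the common state. We have $z[\xi]\in L$ exactly when $[\xi]\in L_q$. This holds exactly when the largest priority seen infinitely often is that of $y$.

(b) The hypothesis gives $L_{wt'}=L_q$. Write $q=q_0\cdot u$. By (1),
$$L_q=L_{wt'}\subseteq L_z\subseteq L_{uz}=L_q.\qquad∎$$

Consider the subgraph of $\mathcal A$ formed by the transitions of priority at most $\pi$. We call its strongly connected components, with their internal transitions, *$\pi$-components*. A component is *safe* if it contains no rejecting loop. A transition is *safe* if it belongs to a safe $\pi$-component for some $\pi$.

**Lemma 3.4 (Safe Runs).** An infinite run that eventually takes only safe transitions is accepting. In particular, a loop of safe transitions is accepting.

*Proof.* Two components that share a state are nested. Hence distinct maximal safe components share no state, and the run eventually stays in one of them. The transitions it takes infinitely often are those of a loop in that component, and this loop is accepting. ∎

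## 4 Average-Reward Translation without a Penalty

In this section we assume that $\mathcal A$ has no obstruction. We first identify finite words that show which reward suits the environment. We then build a machine that pays the agent for producing them.

### 4.1 Ranks and Certificates

A *system* $G$ is a finite strongly connected graph whose edges are labeled in $\Sigma\cup\{\epsilon\}$, at least one of them by a letter. Let $W(G)$ be the set of labels of its finite paths, starting anywhere. In the synchronized graph $G\times\mathcal A$, an $\epsilon$-edge leaves the automaton state unchanged and has no priority.

A *bottom* of $G$ is a bottom strongly connected component of $G\times\mathcal A$ that is reachable from some vertex $(v,q_0)$. It is *even* or *odd* according to its largest priority. Strong connectivity of $G$ gives the following.

**(P1)** For every vertex $v$ of $G$, each bottom contains a vertex $(v,q_0\cdot u)$, where $u$ labels a path of $G$ ending at $v$. Every path from $v$ lifts to a path in the bottom from that vertex.

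The *rank* of a state $q$ is $|\{q':L_{q'}\subseteq L_q\}|\in\{1,\dots,k\}$. The rank of a word $w$ is that of $q_0\cdot w$. The rank of $G$ is the largest rank of a word in $W(G)$. A strict inclusion in (1) strictly increases the rank, which gives a second property.

**(P2)** If $w$ has the rank of $G$ and $uw\in W(G)$, then $L_{uw}=L_w$.

**Lemma 4.1 (Odd Bottoms).** Let $B$ be an odd bottom of a system $G$, and let $\bar B$ be the set of transitions of $\mathcal A$ used in $B$. Every accepting loop within $\bar B$ consists of safe transitions.

*Proof.* Let $\pi$ be the largest priority in $B$. Take an accepting loop within $\bar B$, of priority $\pi'<\pi$, and let $K$ be its $\pi'$-component. We show that $K$ is safe.

Suppose that $K$ contains a rejecting loop $x$ at a state $q$. Its priority is less than $\pi'$. The component $K$ also contains a loop $y$ at $q$ of priority $\pi'$.

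Choose a path of $G$ whose label $w$ has the rank of $G$. By (P1), it lifts to $B$ from an automaton state $q_0\cdot u$ with $uw\in W(G)$. By (P2), the run on $w$ from $q_0\cdot u$ ends in a state equivalent to $q_0\cdot w$.

The graph $\bar B\cup K$ is strongly connected and has largest priority $\pi$. It therefore contains a loop $z$ at $q$, of priority $\pi$, that includes this run. By Lemma 3.3(b), $z$ is anchored. Thus $x,y,z$ form an obstruction, a contradiction. ∎

**Lemma 4.2 (Transfer of Loops).** Let $q\equiv q'$, and let $y_1,\dots,y_k$ be loops at $q$ that are all accepting or all rejecting. The run from $q'$ on $y_1\cdots y_k$ contains a loop of the same kind, labeled $y_{i+1}\cdots y_j$ for some $i<j$.

*Proof.* The $k+1$ states $q'\cdot y_1\cdots y_i$, for $0\le i\le k$, are all equivalent to $q$. Two of them coincide, say those with indices $i<j$. The word $(y_{i+1}\cdots y_j)^\omega$ is accepted from this state exactly when it is accepted from $q$. ∎

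**Definition 4.3 (Certificate).** An *$m$-certificate* is a word $w\,t\,y_1\cdots y_k$ such that

- $w$ has rank $m$;
- each $y_i$ is an accepting loop at $q_0\cdot wt$; and
- the run of each loop $y_i$ contains $k$ consecutive rejecting loops at a common state, which may depend on $i$.

A bottom of a system of rank $m$ is *principal* if it is reachable from some $(v,q_0)$ along a path whose label has a prefix of rank $m$. A principal bottom exists, because every path of $G\times\mathcal A$ can be extended into a bottom strongly connected component.

**Lemma 4.4 (Certificates and Acceptance).** Let $G$ be a system of rank $m$.

(a) If $W(G)$ contains an $m$-certificate, then every bottom of $G$ is even.

(b) Suppose that $W(G)$ contains no $m$-certificate and that some principal bottom is even. Then $L$ contains every infinite word that labels a path of $G$ and has a factor of rank $m$.

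*Proof.* (a) Suppose that $B$ is an odd bottom. By (P1), a path labeled by the certificate lifts to $B$ from some automaton state $q_0\cdot u$. By (P2), the lifted run and the run from $q_0$ are in equivalent states after $w$. They remain equivalent at all later positions.

By Lemma 4.2, the lifted run contains an accepting loop labeled $y_{i+1}\cdots y_j$. Apply that lemma again, to the $k$ rejecting loops inside $y_j$. It shows that this accepting loop contains a rejecting loop. All transitions of the rejecting loop are safe by Lemma 4.1, contrary to Lemma 3.4.

(b) Let $B$ be an even principal bottom. Suppose that it has a cycle whose largest priority is odd. At every vertex of $B$ there is then a cycle that repeats this one $k$ times in a row and also visits the largest priority of $B$. Append $k$ copies of such a cycle to the path showing that $B$ is principal. The resulting label is an $m$-certificate, a contradiction. Hence every path in $B$ with an infinite label is accepting.

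Now let $w\zeta$ be the infinite label of a path of $G$, where $w$ has rank $m$. Lifting this path by (P1) gives $uw\zeta\in L$ for some $u$ with $uw\in W(G)$. By (P2), $w\zeta\in L$. Absolute liveness lets us add any prefix. ∎

### 4.2 Reward Machine Construction

The $m$-certificates are recognized by a nondeterministic finite automaton with $O(k^5d^2)$ states. It simulates $\mathcal A$ from $q_0$ and guesses the factorization in Definition 4.3. For both the outer and the inner loops, it stores the base state, the number of completed loops and the largest priority of the current loop.

Normalize this automaton to have one initial state and one final state, with no transition leaving the final state. Call the transitions into the final state *completions*. Then add a *restart* to the initial state, from every state and on every letter. We call the result the *detector* $\mathcal N_m$. At each completion, the word read since the detector was last started or restarted is an $m$-certificate.

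The machine $\mathcal R_{\mathcal A}$ has a start mode and three further modes for each $m\in\{1,\dots,k\}$. Its initial state is $q_0$ in the start mode. Within each mode, the moves on letters are the transitions of the indicated automaton.

| Mode | Copy of | Silent move entering the mode | Reward on a letter |
|---|---|---|---|
| start | $\mathcal A$ | *reset*, from any state to $q_0$ | $0$ |
| persistence $m$ | $\mathcal A$ | from a start-mode state of rank $m$ to its copy | $4m+1$ if safe, otherwise $4m$ |
| search $m$ | $\mathcal N_m$ | from the machine's initial state to the detector's initial state | $0$ |
| recurrence $m$ | $\mathcal N_m$ | from the final state of search $m$ to the detector's initial state | $4m+3$ on a completion, otherwise $4m+2$ |

All silent moves pay 0. The machine uses no randomization, has $O(k^6d^2)$ states, and has rewards in $\{0,\dots,4k+3\}$.

**Theorem 4.5 (Uniform Translation).** Suppose that $\mathcal A$ recognizes an absolute liveness specification $L$ and has no obstruction. For every communicating MDP $\mathcal M$, the product $\mathcal M\times\mathcal R_{\mathcal A}$ is communicating. If $L$ can be satisfied in $\mathcal M$ with positive probability, then every optimal positional strategy of the product satisfies $L$ almost surely. In particular, $\mathcal R_{\mathcal A}$ is uniform.

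*Proof.* Communication follows by the reset argument of Kazemi et al. (2026). Every machine state has a move on every letter, so the agent can walk to $s_0$ and then reset. This returns it to the initial product state, from which all product states are reachable.

Let $G$ be the system with an edge $s\to s'$, labeled $\lambda(s)$, for each positive-probability transition of $\mathcal M$. Let $m$ be its rank. Entering persistence or recurrence mode $m'$ requires reading a word of rank $m'$. These modes are therefore unreachable for $m'>m$.

Persistence mode $m$ is reachable: the agent walks to the beginning of a path whose label has rank $m$, resets, and follows that path. It can then stay in this mode, so the optimal gain satisfies $g\ge4m$.

Assume that $L$ can be satisfied with positive probability. Let $E$ be a recurrent class of an optimal positional strategy. Since $g>0$, the class contains an ordinary action, and runs entering it almost surely have infinite traces. We show that these traces almost surely belong to $L$. Fix a principal bottom $B$ of $G$. There are three cases.

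*Case 1: $W(G)$ contains an $m$-certificate.* Then recurrence mode $m$ is reachable. Once there, let the agent choose ordinary actions uniformly at random. From every state it can, with positive probability, restart while walking to the beginning of a certificate and then complete that certificate. Completions thus have positive frequency, and $g>4m+2$.

Hence $E$ contains a completion of recurrence mode $m$. Between two occurrences of this completion, the detector must be restarted or entered afresh. Viewed as a system, with silent actions labeled $\epsilon$, the class $E$ therefore has an $m$-certificate in $W(E)$. Since $W(E)\subseteq W(G)$, its rank is $m$. By Lemma 4.4(a), every bottom of $E$ is even.

Start a fresh copy of $\mathcal A$ at $q_0$ when the run enters $E$. The joint process is a Markov chain with graph $E\times\mathcal A$. By (F3), the copy accepts almost surely. So the trace has a suffix in $L$, and it belongs to $L$ by absolute liveness.

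*Case 2: there is no $m$-certificate, and $B$ is odd.* Recurrence mode $m$ is unreachable, so no available reward exceeds $4m+1$.

By (P1), $B$ contains a vertex $(s_0,q_0\cdot u)$, and $L\subseteq L_u$ by (1). From this state of the MDP $\mathcal M\times\mathcal A$, some strategy therefore yields an accepting run with positive probability. By (F3), $B$ contains an end-component $C$ whose largest priority is even. A cycle through all transitions of $C$ gives an accepting loop, so these transitions are safe by Lemma 4.1.

Since $B$ is principal, the copy of $C$ in persistence mode $m$ is reachable. Thus $g=4m+1$, and every action in $E$ takes a safe transition in persistence mode $m$. The run of $\mathcal A$ from $q_0$ on the trace after the last reset (the whole trace if there is none) is then eventually safe. Lemma 3.4 and absolute liveness put the trace in $L$.

*Case 3: there is no $m$-certificate, and $B$ is even.* Outside persistence mode $m$, every available reward is at most $4m-1$. Since $g\ge4m$, the class $E$ meets that mode. The trace therefore has a factor of rank $m$, and it belongs to $L$ by Lemma 4.4(b).

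Finally, if $L$ cannot be satisfied with positive probability, the second condition of Definition 2.2 holds trivially. ∎

## 5 A Lower Bound for Label-Reading Reward Machines

In this section $(x,y,z)$ is a Rabin triple for $L$, and $\ell=|xyz|$.

### 5.1 Two Environments

**The flower.** The deterministic MDP $\mathcal M_0$ has one state for each position of $x$, $y$ and $z$, labeled by the letter at that position. At a non-final position, the only action advances to the next position. At the final position of each word, actions $X,Y,Z$ lead to the first position of $x,y,z$, respectively. The initial state is the first position of $z$.

This MDP is communicating and has $\ell$ states. A sequence of choices $\xi$ produces the trace $z[\xi]$, so $L$ can be satisfied surely.

**Definition 5.1 (Condition Number).** Let $\mathcal R$ solve $L$ on $\mathcal M_0$. Let $\mathcal P_0=\mathcal M_0\times\mathcal R$ have core $V_0$ and optimal gain $g_0$.

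- The *range* $\Delta$ is the difference between the largest and smallest rewards of $\mathcal R$.
- The *diameter* $D$ is the maximum, over $v,v'\in V_0$, of the least expected time to reach $v'$ from $v$.
- The *loss* of a positional strategy of $\mathcal P_0$ is $g_0$ minus its smallest gain over all starting states. The *margin* $\gamma$ is the least loss of a positional strategy that satisfies $L$ with probability 0.

The *condition number* of $\mathcal R$ is $\kappa(\mathcal R)=(D+1)\Delta/\gamma$.

A strategy that never chooses $Y$ satisfies $L$ with probability 0, so $\gamma$ is defined. No positional strategy with this probability is optimal, so $0<\gamma\le\Delta$. Thus $\kappa(\mathcal R)$ is finite. It is unchanged by shifting or positively rescaling rewards, and it refers only to the fixed MDP $\mathcal M_0$. The diameter is included because a machine can impose a long delay in place of a large penalty.

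**The perturbed flower.** Let $n\ge1$ and $0<p\le1/2$. The MDP $\mathcal M_{n,p}$ adds to $\mathcal M_0$ a counter $i\in\{0,\dots,n\}$ and a flag $f\in\{0,1\}$. Both are initially 0 and do not affect labels. Each step tosses an independent coin that shows heads with probability $p$.

- On tails, $(i,f)$ becomes $(0,0)$.
- On heads, the flag is set to 1 if the action is $Y$ and $i<n$, and is otherwise unchanged. The counter then becomes $\min(i+1,n)$.

All actions of $\mathcal M_0$ are enabled, with one exception: at a final position with $(i,f)=(n,1)$, only $Z$ is enabled. We keep only reachable states.

This MDP has at most $2\ell(n+1)$ states, and its nonzero probabilities are at least $p$. It is communicating, since the initial state can always be reached along a sequence of tails.

The agent can satisfy $L$ almost surely by choosing $Y$ at final positions with $i=n$, and $X$ at the other final positions. The flag then stays 0, and long streaks of heads supply infinitely many $Y$.

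**Lemma 5.2 (Optimal Recurrent Classes).** Let $\mathcal R$ solve $L$ on $\mathcal M_{n,p}$. Every recurrent class $E$ of an optimal positional strategy of $\mathcal M_{n,p}\times\mathcal R$ contains an ordinary action, never chooses $Z$, and never chooses $Y$ when $i<n$.

*Proof.* By (F1) and (F2), some optimal positional strategy enters $E$ almost surely and agrees with the given one there. It must satisfy $L$ almost surely. Hence $E$ contains an ordinary action and no choice of $Z$.

Suppose that $E$ contains a choice of $Y$ with $i<n$. With positive probability, that action and the next $n+\ell$ ordinary actions all give heads. The run then reaches a final position with $(i,f)=(n,1)$, and its next ordinary action chooses $Z$. This is a contradiction. ∎

### 5.2 The Bound

**Theorem 5.3 (Exponential Lower Bound).** Let $L$ have a Rabin triple, and let $n\ge 1$ and $0<p\le1/2$. Every reward machine that solves $L$ on both $\mathcal M_0$ and $\mathcal M_{n,p}$ satisfies
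$$\kappa(\mathcal R)\ge\frac{p^{-n}}{12}.$$
In particular, $L$ has no uniform machine.

At counter 0, an optimal strategy for the perturbed flower must eventually avoid $Y$. We show that its choices at counter 0 are nearly optimal in the unperturbed flower, where they violate $L$.

*Proof.* If $(D+1)p^n>1/2$, then $\kappa(\mathcal R)\ge D+1>p^{-n}/2$. We may therefore assume that $(D+1)p^n\le1/2$.

Write the states of $\mathcal P=\mathcal M_{n,p}\times\mathcal R$ as $(v,i,f)$, where $v$ is a state of $\mathcal P_0$. The machine sees only labels. Hence each action at $(v,i,f)$ is an action of $\mathcal P_0$ at $v$, with the same reward and the same distribution of the next $v$. When $i<n$, all actions of $\mathcal P_0$ are enabled. Silent actions leave $(i,f)$ unchanged. Every finite path of $\mathcal P_0$ lifts to a path through states $(v,0,0)$ by taking all coins to be tails.

Let $V$ be the core of $\mathcal P$, and take $g$ and $h$ as in (F1). Let $\sigma$ be a positional strategy attaining the maxima in (F1), and put $H=\max h-\min h$. By Lemma 5.2, $\sigma$ almost surely takes infinitely many ordinary actions, from any starting state.

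The states with $v\in V_0$ form a nonempty closed set, so they include $V$. An ordinary action followed by tails shows that $V$ contains some $(v,0,0)$. By lifting paths, it contains $(v,0,0)$ for every $v\in V_0$. The rest of the proof has four parts.

*1. A low counter value has little effect.* We claim that, for any two states $(v,j,e)$ and $(v,i,f)$ of $V$,
$$h(v,j,e)-h(v,i,f)\le p^{\,n-i}H.\tag{2}$$
This is immediate if $i=n$. Otherwise, run $\sigma$ from $(v,j,e)$. Run a second process from $(v,i,f)$ with the same actions, the same $v$-components and the same coins. Stop at the first tails, or when the second counter reaches $n$. This time is almost surely finite, and all copied actions are enabled before it.

The first process attains the maximum in (F1), and the two processes collect equal rewards. Thus the value of $h$ in the first process minus its value in the second is a bounded submartingale. After tails, the states coincide and the difference is 0. The other outcome has probability $p^{n-i}$ and leaves a difference of at most $H$. Optional stopping gives (2).

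*2. The span $H$ is bounded independently of $n$ and $p$.* Every reward differs from $g$ by at most $\Delta$. By (F1), any action therefore increases $h$ by at most $\Delta$ in expectation.

Start at a minimizer of $h$, and let $(v^+,j,e)$ be a maximizer. First bring $(i,f)$ to $(0,0)$ as follows. Use a fastest strategy of $\mathcal P_0$ to approach a state of $V_0$ that has an ordinary action, and take that action on arrival. Replace any disabled choice by $Z$. The first ordinary action occurs within $D+1$ expected steps. If it gives heads, repeat the procedure. Tails occurs within $(D+1)/(1-p)\le2(D+1)$ expected steps.

Next follow a fastest strategy of $\mathcal P_0$ toward $v^+$, stopping when $v=v^+$ or $i=n$. This takes at most $D$ expected steps. On stopping, the value of $h$ is at least $\max h-p^{n-i}H$. This follows from (2) when $v=v^+$ and is trivial when $i=n$.

During this second phase, the quantity $p^{n-i}$ starts at $p^n$. A silent action leaves it unchanged. After an ordinary action at $i<n$, its expectation is
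$$p\cdot p^{n-i-1}+(1-p)p^n\le p^{n-i}+p^n.$$
Its expected final value is thus at most $(D+1)p^n\le1/2$. Combining the two phases gives
$$\max h-H/2\le\min h+(3D+2)\Delta,$$
and hence
$$H\le6(D+1)\Delta.\tag{3}$$

*3. The choices at counter 0 are nearly optimal in $\mathcal P_0$.* For $v\in V_0$, put $h_0(v)=h(v,0,0)$ and $\sigma_0(v)=\sigma(v,0,0)$. Let $\eta=p^nH$.

An ordinary action at $(v,0,0)$ leads with probability $1-p$ to a state $(v',0,0)$, and with probability $p$ to a state $(v',1,f)$. Applying (2) in both directions gives
$$|h(v',1,f)-h_0(v')|\le p^{n-1}H.$$
Replacing $h$ by $h_0$ in the expectation in (F1) therefore changes it by at most $\eta$. For a silent action there is no change. So, in $\mathcal P_0$,
$$r(v,\alpha)+\mathbb E[h_0(v')\mid v,\alpha]-h_0(v)\ \begin{cases}\le g+\eta&\text{for every }\alpha,\\ \ge g-\eta&\text{for }\alpha=\sigma_0(v).\end{cases}$$
Summing along runs shows that $g_0\le g+\eta$. It also shows that every recurrent class of $\sigma_0$ has gain at least $g-\eta\ge g_0-2\eta$.

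*4. One of these classes violates $L$.* Take a recurrent class $E$ of $\sigma$, and let $E_0=\{v:(v,0,0)\in E\}$. This set is nonempty, because $E$ contains an ordinary action and that action can give tails. It is closed under $\sigma_0$, by lifting. By Lemma 5.2, $\sigma_0$ chooses neither $Y$ nor $Z$ on $E_0$.

Choose a recurrent class of $\sigma_0$ inside $E_0$ and apply (F2). Under the resulting positional strategy, almost every trace is either finite or equal to $z[\xi]$ with $\xi$ eventually always $X$. This strategy satisfies $L$ with probability 0, and its loss is at most $2\eta$. By (3),
$$\gamma\le2p^nH\le12(D+1)\Delta\,p^n.$$
This is the claimed bound. A uniform machine would satisfy it for every $n$, although its condition number is finite. ∎

Taking $n=1$ and $p\to0$ shows that knowing the number of MDP states is not enough. Taking $p=1/2$ and $n\to\infty$ shows that knowing the smallest probability is not enough either.

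Let $\mathfrak M(N,p)$ be the class of communicating MDPs with at most $N$ states and all nonzero probabilities at least $p$.

**Corollary 5.4 (Many States or Large Rewards).** Let $L$ have a Rabin triple of total length $\ell$, and let $N\ge4\ell$ and $p\le1/2$. If $\mathcal R$ solves $L$ on every member of $\mathfrak M(N,p)$, then
$$\kappa(\mathcal R)\ge\tfrac1{12}\,p^{\,1-\lfloor N/(2\ell)\rfloor}.$$
If $\mathcal R$ also has integer rewards and uses no randomization, the same lower bound holds for $(\ell|U|)^3\Delta$.

*Proof.* Apply Theorem 5.3 with $n=\lfloor N/(2\ell)\rfloor-1$.

Under the additional hypothesis, $\mathcal P_0$ is deterministic and has at most $\ell|U|$ states, so $D+1\le\ell|U|$. Positional gains are fractions with denominators at most $\ell|U|$. Hence $\gamma\ge(\ell|U|)^{-2}$, and $\kappa(\mathcal R)\le(\ell|U|)^3\Delta$. ∎

### 5.3 Tightness

Every ω-regular language has a complete *good-for-MDP* Büchi automaton (Hahn et al. 2020). This means that, in its product with any MDP, the optimal acceptance probability equals the optimal satisfaction probability. The reset machine of Kazemi et al. (2026) is built from such an automaton. It pays 1 on accepting transitions, 0 on other transitions, and $c$ on a silent reset. We make their choice of $c$ explicit.

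**Proposition 5.5 (Matching Upper Bound).** Fix an absolute liveness specification $L$ with a Rabin triple of total length $\ell$, and a complete good-for-MDP Büchi automaton for $L$ with $k'$ states. Let $N\ge\ell$, $p\le1/2$ and $K=k'N$. The reset machine with $c=-Kp^{-K}$ solves $L$ on all of $\mathfrak M(N,p)$ and has condition number $p^{-O(N)}$.

*Proof.* The product is communicating by the reset argument, and it has at most $K$ states. In a recurrent class of a positional strategy, some state has stationary probability at least $1/K$. Every state of the class is reachable from that one in at most $K-1$ steps, so it has stationary probability at least $p^{K-1}/K$. A class containing a reset therefore has gain at most $1-1/p<0$.

If $L$ can be satisfied with positive probability, the product has a reset-free end-component with an accepting transition. The optimal gain is then positive. Every optimal recurrent class is consequently reset-free and contains an accepting transition. The trace almost surely has a suffix in $L$, and so belongs to $L$.

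On $\mathcal M_0$ we have $D+1\le\ell k'$ and $g_0\ge1/(\ell k')$. A violating positional strategy has gain at most 0 from the initial state. Thus $\gamma\ge1/(\ell k')$, and
$$\kappa\le(\ell k')^2\,(1+Kp^{-K})=p^{-O(N)}.\qquad∎$$

## 6 The Dichotomy

**Theorem 6.1 (Classification).** Let $\mathcal A$ be a deterministic parity automaton for an absolute liveness specification $L$. The following are equivalent:

1. $L$ has a uniform reward machine.
2. $L$ has no Rabin triple.
3. $\mathcal A$ has no obstruction.
4. $\mathcal R_{\mathcal A}$ is uniform for $L$.

These conditions are decidable in time polynomial in the size of $\mathcal A$.

*Proof.* Theorem 5.3 gives $1\Rightarrow2$, Lemma 3.3(a) gives $2\Rightarrow3$, and Theorem 4.5 gives $3\Rightarrow4$. The implication $4\Rightarrow1$ is immediate.

Language equivalence of states of a deterministic parity automaton is decidable in polynomial time (see, e.g., Schewe 2010). For each state $q$, simulate two copies of $\mathcal A$ from $(q,q_0)$, and record the largest priority seen by the first copy. This gives a graph with $O(k^2d)$ vertices. There is a loop of priority $\pi$ at $q$ exactly when some vertex $(q,q',\pi)$ is reachable. There is an anchored one exactly when this holds with $q'\equiv q$. These tests decide condition 3. ∎

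**Corollary 6.2 (Fairness and Simple Reactivity).** Every absolute liveness specification recognized by a deterministic parity automaton with priorities in $\{0,1,2\}$ has a uniform machine. For ω-regular fairness specifications, the converse holds.

These automata are the deterministic Streett automata with one pair. They correspond to the *simple reactivity* class of Manna and Pnueli (1990).

*Proof.* An obstruction needs two distinct odd priorities, which proves the first statement.

For the converse, let $L$ be a fairness specification with a uniform machine. Then $\mathcal A$ has no obstruction. All its states are equivalent, so every loop is anchored. Give a transition the new priority 0 if it is safe, 1 if it is not safe and lies on a rejecting loop, and 2 otherwise. It suffices to show that each loop keeps its parity.

A rejecting loop gets priority 1, since by Lemma 3.4 not all its transitions are safe.

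Consider an accepting loop whose largest priority $\pi$ occurs on a transition $e$. Let $K$ be its $\pi$-component. If $K$ is safe, the loop gets priority 0. Otherwise $K$ contains a rejecting loop $x$ and, at the same state, a loop $y$ through $e$. Every component containing $e$ contains $K$, so $e$ is not safe. If $e$ lay on a rejecting loop, that loop would have priority greater than $\pi$. Splicing it into $y$ would give a loop $z$ that completes an obstruction. So $e$ gets priority 2, and so does the accepting loop. ∎

The corollary covers all absolute liveness specifications with deterministic Büchi or co-Büchi automata. It also covers every satisfiable GR(1) formula $\bigwedge_i\mathsf{GF}\,a_i\to\bigwedge_j\mathsf{GF}\,b_j$ with propositional $a_i$ and $b_j$. Beyond fairness, the number of priorities does not determine the answer.

**Example 6.3.** Let $\psi$ be an ω-regular fairness specification that does not mention $a$, and let $L=\mathsf{GF}\,a\vee(\mathsf F\,a\wedge\psi)$. This is an absolute liveness specification. If $zy^\omega\in L$, then $a$ occurs in $z$ or $y$, so $z(yz)^\omega\in L$. Thus $L$ has no Rabin triple, and it has a uniform machine.

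On the other hand, reading one $a$ and then restricting to letters without $a$ turns a parity automaton for $L$ into one for $\psi$. Since $\psi$ may be any parity condition, such specifications need arbitrarily many priorities (Wagner 1979).

## 7 Related Work

**Average-reward RL for formal specifications.** The closest work is that of Kazemi et al. (2022, 2026). The translation problem, the role of absolute liveness and the use of resets to preserve communication are theirs. Inclusion (1) is a form of their language-containment characterization of absolute liveness, and Proposition 5.5 quantifies their correctness argument. They show that an MDP-dependent penalty suffices. We determine when dependence on the MDP is necessary and how large it must be.

Le et al. (2024) translate all ω-regular objectives to average rewards without knowing transition probabilities. Their machine is built from the state and action sets of the MDP and records the transitions observed. It has exponential size and generally yields a multichain product. Our construction shares their idea of adapting rewards to accumulated evidence. Our lower bound does not apply to machines that observe MDP states, as theirs does.

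**Impossibility results.** Alur et al. (2022, Theorem 3) show that no deterministic label-reading machine translates $\mathsf{GF}\,b$ to average reward on all MDPs. Their counterexample is not communicating, and $\mathsf{GF}\,b$ lies on the positive side of our dichotomy. Hahn et al. (2019) give counterexamples to particular rewards derived from Rabin pairs. Hahn et al. (2022) rule out general translations of Rabin automata that add no memory. Theorem 5.3 allows arbitrary finite memory, needs only one Rabin pair, and is quantitative.

**Automata and MDP techniques.** Alternating chains of loops go back to Wagner (1979). Without the anchoring condition, an obstruction is a flower in the sense of Niwiński and Walukiewicz (1998). Example 6.3 shows that anchoring changes the resulting class. Bounding the span of a value function by the diameter is a standard argument (Bartlett and Tewari 2009; Jaksch et al. 2010). The perturbed flower has exponential diameter, so we use the coupling bound (2) to work with the diameter of the unperturbed product.

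## 8 Conclusion

For absolute liveness ω-regular specifications on communicating MDPs, one three-word pattern decides whether a finite label-reading machine with weakly communicating products must depend on the environment. Without the pattern, one polynomial-size machine with small integer rewards works on every communicating MDP. With it, the condition number must grow exponentially with the number of MDP states, and the reset construction already achieves the optimal order of the exponent.

These results concern exact optimality of positional strategies and do not give finite-sample learning guarantees. The smallest size of a uniform machine, and the corresponding classification for weakly communicating environments, are not settled here.
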